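\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[top=3cm,bottom=3.5cm,left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\av}[1]{\overline{#1}^{(-i)}}

\title{Forward investment-consumption games of many players\\ with general initial utilities}
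\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct equilibria of many-player and mean field investment-consumption games under forward relative performance criteria, for initial utilities that need not be of power type. A manager may start from any utilities of wealth and of consumption whose relative risk tolerances are bounded, bounded away from zero and have four bounded derivatives on the logarithmic scale. The two utilities need not be related, and their later evolution is part of the solution. The market has common noise, non-degenerate volatilities and bounded continuous random coefficients.

For $n$ players, under an invertibility condition at the initial risk tolerances, a regular equilibrium exists if and only if a system of $n$ equations for the initial consumption rates is solvable. Both conditions hold when the risk tolerances are bounded by a number smaller than $n$. The mean field game with uniformly bounded types always has an equilibrium. For independent and identically distributed types, our $n$-player strategies converge to our mean field strategies at rate $n^{-1/2}$ on bounded time intervals. The equilibria are explicit in terms of one forward stochastic differential equation.
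\end{abstract}

\section{Introduction}

We consider fund managers who each trade one stock, consume out of their wealth, and compare wealth and consumption with the geometric averages of their competitors. Their preferences are forward performance processes (FPP): they are stated at time zero and then evolve so as to remain dynamically consistent. Dos Reis and Platonov \cite{DP} introduced this game and solved it for power (CRRA) utilities in a Merton market. We ask which other initial preferences lead to an equilibrium.

Under classical expected utility, portfolio games with asset specialisation were solved by Lacker and Zariphopoulou \cite{LZ} and, with consumption, by Lacker and Soret \cite{LS}. Fu \cite{Fu} studies the mean field game with consumption and random coefficients. Tanana \cite{Tan} goes beyond power utilities in complete markets without consumption.

In the forward theory of Musiela and Zariphopoulou \cite{MZ09} the initial utility is not a free input, because the consistency equation is ill-posed. For one investor who does not consume, a criterion of zero volatility exists for all time only if the initial inverse marginal utility is a mixture of powers \cite{MZ10}. Criteria with consumption are studied in \cite{BT,Kal}, and recursive ones in \cite{BMZa}. In \cite{Kal} the problem is linked to an inhomogeneous linear heat equation. El Karoui, Hillairet and Mrad \cite{EHM} construct consistent pairs of utilities from stochastic flows, with a volatility that is determined by the flows. All these works concern a single investor. Under asset specialisation the competitors create a risk that cannot be hedged, and the equation no longer linearises in this way.

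Forward competition was developed by Anthropelos, Geng and Zariphopoulou \cite{AGZ} for two managers, with equilibria for homothetic criteria. Zariphopoulou \cite{Zar} treats general time-monotone utilities in $n$-player and mean field games, in a common market and without consumption. The equilibria with consumption known to us are all of power type. In \cite{DP} the coefficients are constant, and the two utilities of a manager are multiples of one power function, with time factors linked by $g=f^{1-\kappa}$. The mean field game with random coefficients is listed there as open. Broux-Quemerais, Matoussi and Zhou \cite{BMZ} allow the time factors to have volatility. They prove a general verification theorem, and obtain admissible equilibria for power utilities under structural restrictions.

We work with the class $\cU$ of utilities whose relative risk tolerance is bounded, bounded away from zero and has four bounded derivatives on the logarithmic scale. The market coefficients are bounded, continuous and adapted, and the volatilities are bounded away from zero. \textbf{Our contributions are the following.}

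(I) For $n$ players with arbitrary initial utilities $u_i,v_i\in\cU$ of wealth and consumption, we give a necessary and sufficient condition for a regular forward Nash equilibrium, assuming that one determinant stays away from zero (Theorem \ref{th:N}). Regular means that strategies and utilities are continuous in time, with the smoothness listed in Definition \ref{def:reg}. The condition is that the first-order equations for consumption are solvable at time zero. In the market of \cite{DP}, the determinant assumption is their condition $\psi_n^\sigma\neq1$ at the initial local risk tolerances. Both requirements are automatic when the risk tolerances are bounded by a number smaller than $n$.

(II) For uniformly bounded types, the mean field game always has an equilibrium (Theorem \ref{th:MF}). The coefficients may depend on the paths of both the common and the idiosyncratic noise. In both games the wealth utility may have zero volatility, as in \cite{DP}, or a prescribed bounded continuous multiplicative volatility of the type used in \cite{BMZ}.

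(III) For independent copies of such a type, our $n$-player strategies converge to our mean field strategies at rate $n^{-1/2}$, in every $L^p$ and on bounded time intervals (Theorem \ref{th:conv}).

(IV) If the two initial marginal utilities of each manager are comparable with one power function, and the risk tolerances are bounded by a number smaller than $n$, an equilibrium can become exactly of power type after any positive time (Proposition \ref{pr:return}).

The consistency equation is one equation for two utilities. We choose the wealth utility and solve for the consumption utility. This way of reading the equation comes from Black's inverse investment problem \cite{HH,CHO,Kal}, and the rescalings we use are modelled on the benchmark and market view processes of \cite{MZ09}. The difficulty is to obtain a consumption utility that is concave at every level and starts continuously from the given $v_i$, while the coupled strategies remain admissible for all time. As in \cite{DP}, only the initial utilities are given and there is a continuum of equilibria. Our utilities are random and change shape over time. Proposition \ref{pr:analytic} shows that a change of shape cannot be avoided in general.

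\smallskip
\textbf{Organisation of the paper.} Section \ref{sec:market} describes the model. Section \ref{sec:N} treats the finite game, and Section \ref{sec:MF} the mean field game and the limit. Sections \ref{sec:disc} and \ref{sec:open} discuss the results and what they leave open. The three theorems are proved in the appendices.

\section{The market and the relative performance concerns}\label{sec:market}

\textbf{The market.} Let $n\ge2$, and let $B,W^1,\dots,W^n$ be independent Brownian motions for a filtration $(\cF_t)$ that satisfies the usual conditions. Manager $i$ trades a bond with interest rate $r$ and the stock
\[
\frac{dS^i_t}{S^i_t}=(r_t+\mu^i_t)\,dt+\nu^i_t\,dW^i_t+\sigma^i_t\,dB_t,
\qquad \Sigma^i:=(\nu^i)^2+(\sigma^i)^2 .
\]
She has a competition weight $\theta_i\in[0,1]$, a discount rate $\rho_i\ge0$ and a market view
\[
dZ^i_t=Z^i_t\big(\varphi^{i,W}_t\,dW^i_t+\varphi^{i,B}_t\,dB_t\big),\qquad Z^i_0=1,
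\]
which multiplies her utilities. The zero volatility setting of \cite{DP} is $\varphi=0$.

\begin{assumption}\label{as:market}
The processes $r,\mu^i,\nu^i,\sigma^i,\varphi^{i,W},\varphi^{i,B}$ are adapted, continuous and bounded, and each $\Sigma^i$ is bounded below by a positive constant.
\end{assumption}

\textbf{Agents' wealth.} A strategy is a progressively measurable pair $(\pi^i,c^i)$ with values in $\bR\times(0,\infty)$. It is \emph{admissible} if $\bE\int_0^T(|\pi^i_t|^2+|c^i_t|^2)\,dt<\infty$ for every $T$. It generates the wealth
\[
\frac{dX^i_t}{X^i_t}=(r_t+\mu^i_t\pi^i_t-c^i_t)\,dt+\pi^i_t(\nu^i_t\,dW^i_t+\sigma^i_t\,dB_t),\qquad X^i_0=x^i_0>0 .
\]

\textbf{The interaction.} Write $\av{y}=\frac1{n-1}\sum_{k\ne i}y^k$. Relative wealth and relative consumption are
\[
\widehat X^i=X^ie^{-L^i},\qquad \hat c^i=c^i/\Gamma^i,\qquad\text{where}\quad
L^i=\theta_i\av{\log X},\quad \log\Gamma^i=\theta_i\av{\log c}.
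\]
To treat both games at once, we drop the index $i$. A \emph{benchmark} is a pair $(L,\Gamma)$ with
\begin{equation}\label{eq:L}
dL_t=(b_t-\ell_t)\,dt+m_t\,dB_t+dN_t,\qquad d\langle N\rangle_t=s_t\,dt .
\end{equation}
Here $b,\ell,m,s$ and $\Gamma>0$ are continuous and adapted, and $N$ is a continuous local martingale orthogonal to $W$ and $B$. Continuous strategies of the competitors give a benchmark with $N^i=\frac{\theta_i}{n-1}\sum_{k\neq i}\int\nu^k\pi^k\,dW^k$ and
\begin{equation}\label{eq:benchN}
b^i=\theta_i\av{r+\mu\pi-\tfrac12\Sigma\pi^2},\quad
\ell^i=\theta_i\av{c},\quad
m^i=\theta_i\av{\sigma\pi},\quad
s^i=\frac{\theta_i^2}{n-1}\av{(\nu\pi)^2}.
\end{equation}
Put $r^\varphi=r-b-m\varphi^B$ and $\mu^\varphi=\mu+\nu\varphi^W+\sigma\varphi^B$. We call
\[
e_t=(r^\varphi_t,\mu^\varphi_t,\sigma_t,\Sigma_t,m_t,s_t)\in\bR^6
\]
the manager's \emph{environment}. It depends on the competitors' investments but not on their consumption. By It\^o's formula,
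\begin{align}
d\log\widehat X&=\big(r^\varphi+\mu^\varphi\pi-\tfrac12\Sigma\pi^2+\ell-c\big)\,dt+dM^\pi,\label{eq:Y}\\
dM^\pi&:=\nu\pi\,(dW-\varphi^Wdt)+(\sigma\pi-m)(dB-\varphi^Bdt)-dN.\nonumber
\end{align}
The product $ZM^\pi$ is a local martingale, and $d\langle M^\pi\rangle_t=\vartheta(\pi_t;e_t)\,dt$ with
\[
\vartheta(\pi;e)=\Sigma\pi^2-2\sigma m\pi+m^2+s .
\]

\textbf{Initial preferences.} The relative risk tolerance of a utility $w$ is $\delta_w(x)=-w'(x)/(xw''(x))$.

\begin{definition}
The class $\cU$ consists of all $w\in C^6(0,\infty)$ with $w'>0>w''$ such that $\inf\delta_w>0$ and $(x\partial_x)^j\delta_w$ is bounded for $j=0,\dots,4$.
\end{definition}

This class contains the logarithmic and power utilities and their finite sums. Every $C^6$ function with $w'>0>w''$ on a compact subinterval of $(0,\infty)$ extends to a member of $\cU$: extend $\delta_w$ so that it is constant near $0$ and near $\infty$, and integrate twice.

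When $w'$ maps $(0,\infty)$ onto itself, as it does for $w\in\cU$, we set
\[
F_w(\xi)=\log\big((w')^{-1}(e^{-\xi})\big),\qquad \xi\in\bR .
\]
Then $F_w$ and $w(1)$ determine $w$, and $F_w'=\delta_w(e^{F_w})$. Hence each $w\in\cU$ has constants $0<d\le1\le D$ with
\begin{equation}\label{eq:dD}
F_w\in C^5(\bR),\qquad d\le F_w'\le D,\qquad |F_w^{(j)}|\le D\quad(j=2,\dots,5).
\end{equation}

\section{The finite player forward game}\label{sec:N}

Sections \ref{ss:frp}--\ref{ss:general} concern one manager and a fixed benchmark. All their initial data may be $\cF_0$-measurable.

\subsection{Forward relative performance pairs}\label{ss:frp}

\begin{definition}\label{def:reg}
A pair $(U,V)$ of adapted random fields on $(0,\infty)\times[0,\infty)$ is \emph{regular} if, almost surely,
\begin{itemize}
\item $U,U_t,U_x,U_{xx},V,V_x,V_{xx}$ are jointly continuous;
\item $U_x,V_x>0$ and $U_{xx},V_{xx}<0$, and each $V_x(\cdot,t)$ maps onto $(0,\infty)$.
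\end{itemize}
It is a \emph{forward performance pair} with optimal admissible strategy $(\pi^*,c^*)$ if
\[
Q_t=e^{-\rho t}Z_tU(\widehat X_t,t)+\int_0^te^{-\rho t'}Z_{t'}V(\hat c_{t'}\widehat X_{t'},t')\,dt'
\]
is a local supermartingale for every admissible strategy and a local martingale for $(\pi^*,c^*)$.
\end{definition}

Since $V$ may be unbounded below, the integral can be $-\infty$ for a poor strategy. A local supermartingale therefore means a local martingale minus a non-decreasing adapted process that may become infinite. Continuity of $V$ in time is essential here: without it, a condition on $V(\cdot,0)$ would be empty.

\subsection{Best responses}

For $\delta>0$ define
\begin{equation}\label{eq:G}
\begin{aligned}
G(\delta;e)&=\max_{\pi\in\bR}\Big\{r^\varphi+\mu^\varphi\pi-\tfrac12\Sigma\pi^2+\tfrac12\big(1-\tfrac1\delta\big)\vartheta(\pi;e)\Big\}\\
&=r^\varphi+\frac{(\delta\mu^\varphi+(1-\delta)\sigma m)^2}{2\delta\Sigma}+\tfrac12\big(1-\tfrac1\delta\big)(m^2+s).
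\end{aligned}
\end{equation}
The unique maximiser is
\[
\Pi(\delta;e)=\frac{\delta\mu^\varphi+(1-\delta)\sigma m}{\Sigma}.
\]
Differentiating the maximum in $\delta$ gives the first identity below, and the second follows from it:
\begin{equation}\label{eq:env}
\vartheta(\Pi;e)=2\delta^2G_\delta,\qquad
r^\varphi+\mu^\varphi\Pi-\tfrac12\Sigma\Pi^2=G+\delta(1-\delta)G_\delta .
\end{equation}
We also use
\[
H(\delta,\delta';e)=(1-\delta)G(\delta;e)-\delta'G_\delta(\delta;e),\qquad
P(\delta;e)=G(\delta;e)+(1-\delta)G_\delta(\delta;e).
\]
All these functions are smooth where $\delta>0$ and $\Sigma>0$. For a regular pair, let $\delta_U=-U_x/(xU_{xx})$ and $\widetilde V(y,t)=\sup_{x>0}\{V(x,t)-xy\}$, and put
\begin{align*}
\cR(x,t)&=U_t-\rho U+xU_x\big(G(\delta_U;e_t)+\ell_t\big)+\widetilde V(\Gamma_tU_x,t),\\
c^\circ(x,t)&=\frac{\Gamma_t}{x}\,(V_x)^{-1}(\Gamma_tU_x,t).
\end{align*}
The \emph{consistency equation} is $\cR\equiv0$. The next statement is the usual verification argument; compare \cite[Proposition 3.4]{DP} and \cite[Theorem 1.1]{BMZ}.

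\begin{proposition}[Best responses]\label{pr:best}
Let a regular pair solve the consistency equation. Then $Q$ is a local supermartingale for every admissible strategy. A continuous strategy makes $Q$ a local martingale if and only if $\pi_t=\Pi(\delta_U(\widehat X_t,t);e_t)$ and $c_t=c^\circ(\widehat X_t,t)$ for all $t$.
\end{proposition}

\begin{proof}
By \eqref{eq:Y} and It\^o's formula, the drift of $Q$ is $e^{-\rho t}Z_t\cD(\widehat X_t,t;\pi_t,c_t)$, where
\begin{equation}\label{eq:drift}
\begin{aligned}
\cD(x,t;\pi,c)={}&U_t-\rho U+V(cx/\Gamma_t,t)-cxU_x\\
&+xU_x\Big(\ell_t+r^\varphi_t+\mu^\varphi_t\pi-\tfrac12\Sigma_t\pi^2+\tfrac12\big(1-\tfrac1{\delta_U}\big)\vartheta(\pi;e_t)\Big).
\end{aligned}
\end{equation}
This is strictly concave in $(\pi,c)$. Its maximum is $\cR(x,t)$, attained at $(\Pi,c^\circ)$.
\end{proof}

The equation takes a simpler form in the variable $\xi=-\log U_x$.

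\begin{lemma}\label{le:dual}
Let $(U,V)$ be regular, with $U_x(\cdot,t)$ onto $(0,\infty)$. Suppose that $F(\xi,t):=F_{U(\cdot,t)}(\xi)$ has continuous derivatives $F_t,F_\xi,F_{\xi\xi}$. Then $\cR$ is independent of $x$ if and only if, for all $(\xi,t)$,
\begin{equation}\label{eq:dual}
c^\circ(e^{F},t)=\rho F_\xi-F_t+(1-F_\xi)\ell_t+H(F_\xi,F_{\xi\xi};e_t).
\end{equation}
\end{lemma}

\begin{proof}
At $x=e^{F(\xi,t)}$ we have $\delta:=\delta_U=F_\xi$ and $x\partial_x=\delta^{-1}\partial_\xi$. Differentiating $\log U_x(e^{F},t)=-\xi$ in $t$ gives $U_{xt}/U_x=F_t/\delta$. Also $(xU_x)_x=(1-1/\delta)U_x$. Since $\widetilde V_y=-(V_x)^{-1}$, the $x$-derivative of $\widetilde V(\Gamma U_x,t)$ is $-xc^\circ U_{xx}=c^\circ U_x/\delta$. Therefore
\[
\frac{\delta\,\cR_x}{U_x}=F_t-\rho\delta+(\delta-1)(G+\ell)+G_\delta F_{\xi\xi}+c^\circ .\qedhere
\]
\end{proof}

\subsection{Forward performance with general initial preferences}\label{ss:general}

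We now use \eqref{eq:dual} to define $V$. Call $\Phi:\bR\times[0,\infty)\to\bR$ a \emph{profile} if $\Phi_t$, $\Phi_{t\xi}$ and $\partial_\xi^j\Phi$ for $0\le j\le3$ are continuous, and $\Phi_\xi$ lies between two positive constants. Given a profile and continuous adapted processes $a$ and $k$, set
\begin{gather}
\sC(\xi,t)=H(\Phi_\xi,\Phi_{\xi\xi};e_t)-\Phi_t-a_t\Phi_\xi+k_t,\label{eq:C}\\
A_t=\int_0^t(\rho-\ell+a)\,dt',\qquad K_t=\int_0^t(k-\ell)\,dt' .\nonumber
\end{gather}

\begin{proposition}\label{pr:profile}
Suppose that, almost surely and for every $t$,
\begin{equation}\label{eq:concave}
\sC(\cdot,t)>0\qquad\text{and}\qquad\inf_{\xi}\partial_\xi(\Phi+\log\sC)(\xi,t)>0 .
\end{equation}
\begin{itemize}
\item[(i)] For any value $U(1,0)$ and any continuous adapted $V(1,\cdot)$, there is a regular pair that solves the consistency equation and satisfies
\begin{equation}\label{eq:UV}
\begin{aligned}
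F_{U(\cdot,t)}(\xi)&=\Phi(\xi+A_t,t)-K_t,\\
F_{V(\cdot,t)}(\xi)&=(\Phi+\log\sC)(\xi+A_t+\log\Gamma_t,t)-K_t-\log\Gamma_t .
\end{aligned}
\end{equation}
\item[(ii)] Let $\Xi$ satisfy $\Phi(\Xi_0,0)=\log\widehat X_0$ and
\begin{equation}\label{eq:state}
d\Xi_t=\big(a_t+P(\delta_t;e_t)\big)\,dt+\frac{dM^\pi_t}{\delta_t},\qquad
\delta_t=\Phi_\xi(\Xi_t,t),\quad\pi_t=\Pi(\delta_t;e_t).
\end{equation}
Put $c_t=\sC(\Xi_t,t)$. If $(\pi,c)$ is admissible, then $(U,V)$ is a forward performance pair with optimal strategy $(\pi,c)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Both right-hand sides of \eqref{eq:UV} are bijections of $\bR$ with positive, jointly continuous $\xi$-derivatives. They therefore define marginal utilities $U_x$ and $V_x$ with the required properties, and $U_x$ is $C^1$ in $(x,t)$. Integrating from $x=1$ defines $V$, and hence $\widetilde V$. The condition $\cR(1,t)=0$ is a linear ordinary differential equation for $U(1,t)$ with continuous adapted coefficients. We solve it and integrate $U_x$ from $x=1$ to obtain $U$.

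Write $F=F_{U(\cdot,t)}$. The second line of \eqref{eq:UV} says that $c^\circ(e^{F(\xi,t)},t)=\sC(\xi+A_t,t)$. The first line gives $F_t=\Phi_t+\Phi_\xi(\rho-\ell+a)-k+\ell$, with $\Phi$ evaluated at $(\xi+A_t,t)$. So the right-hand side of \eqref{eq:dual} also equals $\sC(\xi+A_t,t)$. By Lemma \ref{le:dual}, $\cR(x,t)=\cR(1,t)=0$.

(ii) By \eqref{eq:env}, $d\langle\Xi\rangle=2G_\delta\,dt$. Hence
\[
d\Phi(\Xi_t,t)=\big(\Phi_t+\delta a+\delta G+\delta(1-\delta)G_\delta+G_\delta\Phi_{\xi\xi}\big)\,dt+dM^\pi .
\]
On the other hand, \eqref{eq:Y}, \eqref{eq:env} and \eqref{eq:C} give
\[
d(\log\widehat X+K)=\big(G+\delta(1-\delta)G_\delta-H+\Phi_t+\delta a\big)\,dt+dM^\pi .
\]
The drifts agree because $G-H=\delta G+G_\delta\Phi_{\xi\xi}$. Thus $\log\widehat X_t=F(\Xi_t-A_t,t)$. It follows that $\delta_U(\widehat X_t,t)=\delta_t$ and $c^\circ(\widehat X_t,t)=c_t$, and Proposition \ref{pr:best} applies.
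\end{proof}

Neither \eqref{eq:C} nor \eqref{eq:state} contains $\ell$ or $\Gamma$, and \eqref{eq:state} does not contain $k$. We can therefore construct all investments first, all consumption rates next, and the utilities last.

It remains to find a profile that starts from given $u,v\in\cU$ and satisfies \eqref{eq:concave}. Define
\[
h(\xi)=\log\Gamma_0+F_v(\xi-\log\Gamma_0)-F_u(\xi),\qquad q(\xi)=H(F_u'(\xi),F_u''(\xi);e_0).
\]
The initial data force the consumption rate $e^{h(\xi)}$ at time zero. This rate can tend to $0$ at one end of the line and to $\infty$ at the other, so an extrapolation linear in $t$ need not give a profile. For $\tau\in(0,1]$ we take
\begin{equation}\label{eq:Phi}
\Phi(\xi,t)=F_u(\xi)+\tau(1-e^{-t/\tau})\,q(\xi)-\tau\log\Big(1+\frac t\tau e^{h(\xi)}\Big).
\end{equation}
Then $\Phi_t=e^{-t/\tau}q-\gamma$, where
\begin{equation}\label{eq:gamma}
\gamma(\xi,t)=\frac1{e^{-h(\xi)}+t/\tau},\qquad |\log\gamma|\le|h|+\log(1+t/\tau).
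\end{equation}
A \emph{box} will mean a product $\cE\subset\bR^6$ of compact intervals on which the coordinate $\Sigma$ is positive.

\begin{lemma}\label{le:key}
Fix $0<d\le1\le D$, a box $\cE$ and $\eta\in(0,d/2]$. There are $\tau\in(0,1]$ and $\Lambda,C>0$, depending only on these data, with the following properties. Let $u,v$ satisfy \eqref{eq:dD}, let $\Gamma_0>0$, and let $e_t\in\cE$ for all $t$.
\begin{itemize}
\item[(i)] The function \eqref{eq:Phi} is a profile, with $|\Phi_\xi-F_u'|\le\eta$ and $|\Phi_{\xi\xi}|+|\Phi_{\xi\xi\xi}|\le C$.
\item[(ii)] At any time at which $k_t\ge\Lambda(|e_t-e_0|+|a_t|+t\wedge1)$, we have for all $\xi$
\begin{equation}\label{eq:key}
\tfrac78(\gamma+k_t)\le\sC\le\tfrac98(\gamma+k_t),\qquad\partial_\xi(\Phi+\log\sC)\ge d/5 .
\end{equation}
\item[(iii)] If $a_0=k_0=0$, the right-hand sides of \eqref{eq:UV} equal $F_u$ and $F_v$ at $t=0$.
\end{itemize}
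\end{lemma}

\begin{proof}
(i) The function $q$, and the first three derivatives of $q$ and $h$, are bounded in terms of $d,D,\cE$. Put $\lambda=t\gamma/\tau\in[0,1)$. Then
\[
\partial_\xi\log\Big(1+\frac t\tau e^h\Big)=\lambda h',\qquad
\lambda_\xi=\lambda(1-\lambda)h',\qquad
\gamma_\xi=(1-\lambda)h'\gamma .
\]
So the first three $\xi$-derivatives of the logarithm are bounded by a multiple of $\lambda$. With $C_1$ independent of $\tau$,
\begin{equation}\label{eq:close}
\sum_{j=1}^3|\partial_\xi^j(\Phi-F_u)|\le C_1(t\wedge\tau+\tau\lambda)\le2C_1\tau .
\end{equation}
We fix $\tau$ with $2C_1\tau\le\eta$. In particular $d/2\le\Phi_\xi\le2D$.

(ii) Write $\sC=\gamma+k_t+E$, where
\begin{equation}\label{eq:E}
E=H(\Phi_\xi,\Phi_{\xi\xi};e_t)-H(F_u',F_u'';e_0)+(1-e^{-t/\tau})q-a_t\Phi_\xi .
\end{equation}
The arguments of $H$ stay in a compact convex set on which $H$ is smooth. Since $\tau\lambda\le(t\gamma)\wedge1$, estimate \eqref{eq:close} gives a constant $C_2\ge1$ with
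\[
|E|+|E_\xi|\le C_2\big(|e_t-e_0|+|a_t|+t\wedge1+(t\gamma)\wedge1\big).
\]
The last term need not be uniformly small as $t\to0$, but it can be absorbed by $\gamma$. Let $t_0=d/(8DC_2)$. Treating $t\le t_0$ and $t>t_0$ separately, we find
\[
(t\gamma)\wedge1\le t_0\gamma+(t\wedge1)/t_0 .
\]
With $\Lambda=(1+1/t_0)/t_0$ it follows that
\[
|E|+|E_\xi|\le\frac d{8D}(\gamma+k_t).
\]
This proves the first part of \eqref{eq:key}. Next, as $h'=F_v'(\xi-\log\Gamma_0)-F_u'(\xi)$,
\[
\Phi_\xi\gamma+\gamma_\xi\ge\gamma\big(\lambda F_u'(\xi)+(1-\lambda)F_v'(\xi-\log\Gamma_0)-\eta\big)\ge\frac d2\gamma .
\]
Therefore
\[
\Phi_\xi\sC+\sC_\xi\ge\frac d2(\gamma+k_t)-2D(|E|+|E_\xi|)\ge\frac d4(\gamma+k_t)\ge\frac{2d}9\,\sC ,
\]
which proves the second part.

(iii) At $t=0$ we have $\Phi=F_u$, $E=0$ and $\sC=e^h$. The claim is then the definition of $h$.
\end{proof}

\subsection{The forward Nash equilibrium}

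In this subsection $\cF_0$ is trivial. As in \cite{DP}, the utility fields and the competitors' strategy processes are held fixed when one manager deviates.

\begin{definition}
A \emph{regular forward Nash equilibrium} starting from $(u_i,v_i)_{i\le n}$ is a family $(U^i,V^i,\pi^i,c^i)_{i\le n}$ of regular pairs and continuous admissible strategies such that, for each $i$,
\begin{itemize}
\item $U^i(\cdot,0)=u_i$ and $V^i(\cdot,0)=v_i$;
\item $(U^i,V^i)$ is a forward performance pair for the benchmark $(L^i,\Gamma^i)$, with optimal strategy $(\pi^i,c^i)$.
\end{itemize}
\end{definition}

Put $\hat x_i=\widehat X^i_0$, $\xi_i=-\log u_i'(\hat x_i)$ and $\delta^0_i=\delta_{u_i}(\hat x_i)$. For a time $t$ and a vector $\delta\in(0,\infty)^n$, the \emph{investment system} is
\begin{equation}\label{eq:I}
\pi^i=\frac{\delta_i\mu^{i,\varphi}_t+\theta_i(1-\delta_i)\sigma^i_t\,\av{\sigma_t\pi}}{\Sigma^i_t},\qquad i=1,\dots,n .
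\end{equation}
It is linear in $\pi$, and its matrix is a diagonal matrix plus a matrix of rank one. With $\alpha_i=\theta_i(1-\delta_i)(\sigma^i_t)^2/\Sigma^i_t$, its determinant is
\begin{equation}\label{eq:J}
J_t(\delta)=\prod_{i=1}^n\Big(1+\frac{\alpha_i}{n-1}\Big)\cdot\Big(1-\sum_{i=1}^n\frac{\alpha_i}{n-1+\alpha_i}\Big),
\end{equation}
read as a polynomial in $\alpha$. For constant coefficients, the sum in \eqref{eq:J} is the number $\psi^\sigma_n$ of \cite{DP}. The \emph{initial consumption system}, for $c_0\in(0,\infty)^n$, is
\begin{equation}\label{eq:C0}
v_i'\Big(\frac{c^i_0\hat x_i}{\Gamma^i_0}\Big)=\Gamma^i_0\,u_i'(\hat x_i),\qquad
\log\Gamma^i_0=\theta_i\av{\log c_0},\qquad i=1,\dots,n .
\end{equation}

\begin{theorem}\label{th:N}
Let Assumption \ref{as:market} hold and let $u_i,v_i\in\cU$ for $i=1,\dots,n$.
\begin{itemize}
\item[(a)] In every regular forward Nash equilibrium starting from $(u_i,v_i)$, the vector $\pi_0$ solves \eqref{eq:I} at $(0,\delta^0)$ and the vector $c_0$ solves \eqref{eq:C0}.

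\item[(b)] Conversely, suppose that $|J_t(\delta^0)|$ is bounded below by a positive constant, uniformly in $(t,\omega)$, and that $c_0$ solves \eqref{eq:C0}. Then there is a continuum of regular forward Nash equilibria starting from $(u_i,v_i)$, with initial consumption $c_0$, in which every pair solves its consistency equation.

More precisely, there are constants $\tau,\Lambda,R>0$ for which the following holds. Let $\Phi^i$ be the profile \eqref{eq:Phi} of manager $i$. The $n$ equations \eqref{eq:state}, coupled through \eqref{eq:benchN} and \eqref{eq:I}, with $\Xi^i_0=\xi_i$ and
\begin{equation}\label{eq:a}
a^i_t=-\frac{\Xi^i_t-\xi_i}{\big(R^2-(\Xi^i_t-\xi_i)^2\big)^2},
\end{equation}
have a unique global solution with $|\Xi^i_t-\xi_i|<R$. For any bounded continuous adapted $\beta^i\ge0$ with $\beta^i_0=0$, put
\begin{equation}\label{eq:k}
k^i_t=\Lambda\big(|e^i_t-e^i_0|+|a^i_t|+t\wedge1\big)+\beta^i_t .
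\end{equation}
Then the investments $\pi^i$, the consumption rates $c^i_t=\sC^i(\Xi^i_t,t)$ and the pairs \eqref{eq:UV} form such an equilibrium.

\item[(c)] Suppose that, for every $i$,
\begin{equation}\label{eq:sub}
\theta_i\big(\max\{\sup\delta_{u_i},\sup\delta_{v_i}\}-1\big)<n-1 .
\end{equation}
Then, for all initial wealths, the determinant condition in (b) holds and \eqref{eq:C0} has exactly one solution. The construction also works with $a^i\equiv0$ and no bound on $\Xi^i$. Each equilibrium obtained with $a\equiv0$ is the only regular equilibrium that has the same wealth utilities $U^1,\dots,U^n$ and satisfies the consistency equations.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{ap:N}.
\end{proof}

The determinant is tested only at the initial risk tolerances, and it may vanish at other levels of wealth. The feedback \eqref{eq:a} moves the reference level of each utility so that the equilibrium never reaches those singular states.

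\begin{corollary}
Under the hypotheses of Theorem \ref{th:N}, let the ratios $(\sigma^i)^2/\Sigma^i$ be constant, as in the Merton market, and let $J_0(\delta^0)\ne0$. Then a regular forward Nash equilibrium starting from $(u_i,v_i)$ exists if and only if \eqref{eq:C0} has a solution.
\end{corollary}

\section{The mean field forward game}\label{sec:MF}

\subsection{Types and the market}

Following \cite{LZ,DP}, we describe the population by a generic manager with a random type $\zeta$. We use a product space $\Omega^0\times\Omega^1$. The first factor carries $B$. The second carries $\zeta$, with values in a Polish space, and an independent Brownian motion $W$. The filtration is the augmented one generated by $(\zeta,W,B)$. A bar denotes integration over $\Omega^1$, so that $\overline Y=\bE[Y\mid\cF^B_t]$ for integrable $\cF_t$-measurable $Y$.

\begin{assumption}\label{as:MF}
The rate $r$ is a non-anticipative functional of $B$, and $\mu,\nu,\sigma,\varphi^W,\varphi^B$ are non-anticipative functionals of $(\zeta,W,B)$. They satisfy Assumption \ref{as:market}. The data $x_0>0$, $\theta\in[0,1]$, $\rho\ge0$ and $u,v\in\cU$ are measurable functions of $\zeta$. The bounds \eqref{eq:dD} hold for $u$ and $v$ with deterministic $d,D$, and $\log x_0$, $F_u(0)$, $F_v(0)$ are bounded.
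\end{assumption}

\subsection{The mean field equilibrium}

\begin{definition}
A \emph{regular mean field forward equilibrium} starting from $(u,v)$ consists of a regular pair $(U,V)$ with $U(\cdot,0)=u$ and $V(\cdot,0)=v$, and a continuous admissible strategy $(\pi,c)$ with wealth $X$, such that:
\begin{itemize}
\item the geometric averages $\exp\overline{\log X_t}$ and $\exp\overline{\log c_t}$ are positive and square integrable;
\item $L=\theta\,\overline{\log X}$ and $\Gamma=\exp(\theta\,\overline{\log c})$ form a benchmark;
\item for this benchmark, $(U,V)$ is a forward performance pair with optimal strategy $(\pi,c)$.
\end{itemize}
\end{definition}

The counterparts of \eqref{eq:benchN} and \eqref{eq:I} are
\begin{gather}
b=\theta\,\overline{r+\mu\pi-\tfrac12\Sigma\pi^2},\qquad\ell=\theta\bar c,\qquad m=\theta\,\overline{\sigma\pi},\qquad s=0,\qquad N=0,\label{eq:benchMF}\\
\pi=\frac1\Sigma\bigg(\delta\mu^\varphi+\theta(1-\delta)\sigma\,
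\frac{\overline{\delta\sigma\mu^\varphi/\Sigma}}{1-\overline{\theta(1-\delta)\sigma^2/\Sigma}}\bigg).\label{eq:piMF}
\end{gather}
Put $\xi_0=-\log u'\big(x_0e^{-\theta\bE[\log x_0]}\big)$.

\begin{theorem}\label{th:MF}
Under Assumption \ref{as:MF} there is a continuum of regular mean field forward equilibria starting from $(u,v)$ in which the consistency equation holds.

More precisely, the equation
\begin{equation}\label{eq:z}
z=\bE\big[\theta z+F_v(\xi_0-\theta z)-F_u(\xi_0)\big]
\end{equation}
has a unique real solution. Let $\Phi$ be the profile \eqref{eq:Phi} with $\log\Gamma_0=\theta z$. For suitable deterministic $\tau$ and $\Lambda$, the conditional McKean--Vlasov equation given by \eqref{eq:state}, \eqref{eq:benchMF} and \eqref{eq:piMF}, with $a\equiv0$ and $\Xi_0=\xi_0$, has a unique strong solution. For every $k$ of the form \eqref{eq:k}, the strategy $(\pi_t,\sC(\Xi_t,t))$ and the pair \eqref{eq:UV} form such an equilibrium.
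\end{theorem}

\begin{proof}
See Appendix \ref{ap:MF}.
\end{proof}

\subsection{Convergence of the finite games}

Let $(\zeta^i,W^i)$ be independent copies of $(\zeta,W)$, independent of $B$. Manager $i$ receives the data and coefficients obtained from $(\zeta^i,W^i,B)$. If $n\ge4D+1$, then \eqref{eq:sub} holds, and Theorem \ref{th:N}(c) applies conditionally on the types. Let $(\pi^{i,n},c^{i,n})$ be its strategies with $a=\beta=0$. Let $(\pi^{i,\infty},c^{i,\infty})$ be the strategy of Theorem \ref{th:MF} with $\beta=0$, evaluated at $(\zeta^i,W^i,B)$.

\begin{theorem}\label{th:conv}
Under Assumption \ref{as:MF}, the same $\tau$ and $\Lambda$ can be used for the mean field game and for all $n\ge4D+1$. With this choice, for every $T>0$ and $p\in[1,\infty)$ there is a constant $C$, independent of $i$ and $n$, such that
\[
\sup_{t\le T}\Big(\|\pi^{i,n}_t-\pi^{i,\infty}_t\|_{L^p}+\|c^{i,n}_t-c^{i,\infty}_t\|_{L^p}\Big)\le\frac C{\sqrt n}.
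\]
\end{theorem}

\begin{proof}
See Appendix \ref{ap:conv}.
\end{proof}

\section{Discussion of the equilibria}\label{sec:disc}

\subsection*{Power utilities}

Let $u_i'(x)=x^{-1/\delta_i}$ and $v_i=u_i/\epsilon_i$. Proposition \ref{pr:profile} can then be used with the simpler profile $\Phi^i=\delta_i\xi$ and with $a^i=0$. Now $\sC^i=(1-\delta_i)G(\delta_i;e^i_t)+k^i_t$ does not depend on $\xi$, so \eqref{eq:concave} asks only that consumption be positive. Formula \eqref{eq:UV} becomes
\[
U^i_x=f_iu_i',\qquad V^i_x=g_iv_i',\qquad
f_i=e^{A^i-K^i/\delta_i},\qquad g_i=\epsilon_if_i\,(c^i)^{1/\delta_i}(\Gamma^i)^{1-1/\delta_i}.
\]
Thus, under the determinant condition, every continuous admissible consumption profile that satisfies \eqref{eq:C0} belongs to an equilibrium. In the Merton market with $\varphi=0$, the rule $g_i=f_i^{1-\kappa}$ selects the equilibria of \cite{DP} from this family.

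The system \eqref{eq:C0} is a real restriction even here. Take constant coefficients with $\nu^i>0$, and let $n=2$, $\theta_i=1$, $\delta_i=2$. Then $J=1-\alpha_1\alpha_2>0$, but \eqref{eq:C0} reads $c^1_0c^2_0=\epsilon_1^{-2}=\epsilon_2^{-2}$. No regular equilibrium exists if $\epsilon_1\neq\epsilon_2$.

\subsection*{The additional consumption}

The process $k^i$ adds to consumption and leaves investment unchanged. It is what keeps $V^i$ concave. The constant $\Lambda$ may be large, but for utilities comparable with a power the addition is needed only for a short time.

\begin{proposition}\label{pr:return}
In the setting of Theorem \ref{th:N}(c), suppose that $x^{1/\delta_i}u_i'(x)$ and $x^{1/\delta_i}v_i'(x)$ lie between positive constants, for some $\delta_i>0$. Fix $T>0$ and bounded, positive, continuous adapted processes $\check c^i$. There is a regular forward Nash equilibrium starting from $(u_i,v_i)$ in which, for $t\ge T$, both $U^i$ and $V^i$ have constant relative risk tolerance $\delta_i$, the investments solve \eqref{eq:I} at $(t,\delta)$, and $c^i_t=\check c^i_t$.
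\end{proposition}

\begin{proof}
We omit the index $i$. The functions $F_u-\delta\xi$, $F_v-\delta\xi$ and $h$ are bounded, and hence $\inf F_u'\le\delta\le\sup F_u'$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,T/3]$ and to $1$ on $[2T/3,\infty)$. Replace \eqref{eq:Phi} by the profile $(1-\chi(t))\Phi+\chi(t)\delta\xi$. Its $\xi$-derivative stays in the range used in Step 5 of Appendix \ref{ap:N}, so the state equation with $a=0$ has a global solution.

We now choose $k$. On $[0,T]$, both $\sC-k$ and $\sC_\xi$ are bounded by a deterministic constant. So there is $k^*>0$ such that \eqref{eq:concave} holds at any $t\le T$ with $k_t\ge k^*$. On $[0,2T/3]$ take
\[
k_t=\Lambda(|e_t-e_0|+t\wedge1)+3k^*t/T .
\]
Then \eqref{eq:concave} holds up to $T/3$ by Lemma \ref{le:key}, and on $[T/3,2T/3]$ because $k_t\ge k^*$. From $2T/3$ on, $\sC$ does not depend on $\xi$, and any positive value is allowed. Choose $k$ so that $c_t$ is a convex combination of $c_{2T/3}$ and $\check c_t$, with the weight on $\check c_t$ rising continuously from $0$ at $2T/3$ to $1$ from $T$ on. The strategies are bounded, and Step 4 of Appendix \ref{ap:N} completes the proof.
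\end{proof}

In the Merton market, managers with such non-homothetic initial preferences can therefore follow the admissible equilibrium strategies of \cite{DP} from any positive time onwards.

\subsection*{Why the consumption utility changes shape}

Theorem \ref{th:N} allows a power function $v_i$ together with a non-analytic $u_i$. In that case $V^i$ cannot in general remain of power type. The argument uses the reduction to the heat equation known from \cite{MZ10,Kal}.

\begin{proposition}\label{pr:analytic}
Let $\nu\equiv0$ and $s\equiv0$, as for a single common stock, and suppose that $\mu^\varphi_0/\sigma_0\neq m_0$. Let $(U,V)$ satisfy the hypotheses of Lemma \ref{le:dual} and the consistency equation. If, for a constant $\delta_v>0$, the function $V_x(\cdot,t)$ is a multiple of $x^{-1/\delta_v}$ for all small $t$, then $U(\cdot,0)$ is real analytic.
\end{proposition}

\begin{proof}
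We argue along a fixed path. Here \eqref{eq:G} is affine in $\delta$, say $G=G_0+G_1\delta$, with $G_1=\frac12(\mu^\varphi/\sigma-m)^2$. This coefficient is positive on some interval $[0,T]$ on which the hypothesis on $V$ holds. Multiplying \eqref{eq:dual} by $I=e^F$ gives
\[
I_t+G_1(t)I_{\xi\xi}+p_1(t)I_\xi+p_0(t)I=-j(t)e^{\delta_v\xi}
\]
with continuous $p_0,p_1,j$. A linear ordinary differential equation provides a particular solution $\phi(t)e^{\delta_v\xi}$. Put $I^0=I-\phi e^{\delta_v\xi}$. The function $e^{\int_0^tp_0}I^0(\xi+\int_0^tp_1,t)$ is a classical solution of the heat equation in the time variable $\int_t^TG_1$. Such a solution is analytic in space at every positive time, including the final one \cite[Section 2.3.3]{Ev}. Hence $I(\cdot,0)$ is analytic. As $I_\xi>0$, so is $U(\cdot,0)$.
\end{proof}

\section{Open questions}\label{sec:open}

Theorem \ref{th:N} does not decide the case in which both time-zero systems are solvable but $J_t(\delta^0)$ is not bounded away from zero. Its necessity part concerns regular equilibria only. We have not treated unbounded risk tolerances or unbounded coefficients. Our mean field types are bounded, whereas for power utilities \cite{DP} asks only that certain expectations be finite.

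The choice \eqref{eq:k} is sufficient, and we do not claim that it is minimal. It would be interesting to find the least consumption that sustains given initial utilities, since this could select one equilibrium from the continuum.

\appendix

\section{Proof of Theorem \ref{th:N}}\label{ap:N}

We first record an estimate for linear systems.

\begin{lemma}\label{le:lin}
Let $d'\in(0,1]$ and $D'>0$. Suppose that $-D'\le\alpha_i\le1-d'$ and $1+\alpha_i/(n-1)\ge d'$ for all $i$. Then the system $y^i=\alpha_i\av{y}+f^i$ has determinant at least $(d')^{n+1}/2$, and its solution satisfies
\[
|y^i|\le C\Big(|f^i|+\frac1n\sum_{k=1}^n|f^k|\Big),
\]
where $C$ depends only on $d'$ and $D'$.
\end{lemma}

\begin{proof}
Let $\psi=\sum_i\alpha_i/(n-1+\alpha_i)$. Each summand increases with $\alpha_i$, so
\[
1-\psi\ge1-\frac{n(1-d')}{n-d'}=\frac{(n-1)d'}{n-d'}\ge\frac{d'}2 .
\]
The determinant is given by \eqref{eq:J}, which proves the first claim. With $S=\sum_ky^k$, the system reads
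\[
\Big(1+\frac{\alpha_i}{n-1}\Big)y^i=\frac{\alpha_iS}{n-1}+f^i .
\]
Dividing by the bracket and summing gives $(1-\psi)|S|\le\sum_k|f^k|/d'$. Substituting this bound back proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:N}]
Choose $d$ and $D$ so that \eqref{eq:dD} holds for all $u_i$ and $v_i$.

\emph{Step 1. Necessity.} Fix $i$ and a regular equilibrium. Along a continuous strategy, the drift \eqref{eq:drift} is continuous in time. It is therefore zero at $t=0$ for the equilibrium strategy, and non-positive at $t=0$ for every constant strategy. All these strategies have the same initial relative wealth $\hat x_i$. So $(\pi^i_0,c^i_0)$ maximises $\cD(\hat x_i,0;\cdot,\cdot)$. The first-order conditions are \eqref{eq:I} and \eqref{eq:C0}. This proves (a).

\emph{Step 2. The constants.} Assume the hypotheses of (b). The function $J_t$ is locally Lipschitz in $\delta$, uniformly in $(t,\omega)$. Hence there is $\eta\in(0,d/4]$ such that $|J_t|$ is uniformly bounded away from zero on
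\[
\cK=\prod_{i=1}^n[\delta^0_i-2\eta,\delta^0_i+2\eta].
\]
By Cramer's rule, the solution $\pi$ of \eqref{eq:I} is bounded and Lipschitz in $\delta\in\cK$, uniformly in $(t,\omega)$, and continuous in $t$. The same holds for the environments $e^i$ defined from $\pi$ by \eqref{eq:benchN}. Fix a box $\cE$ that contains all their values. Take $\tau$ and $\Lambda$ from Lemma \ref{le:key}, and put $R=\eta/D$.

Let $e^i_0$ be the environment at $(0,\delta^0)$, and let $\Gamma^i_0$ come from $c_0$. These data define the profiles $\Phi^i$, and $\Phi^i_\xi(\xi_i,0)=\delta^0_i$. By Lemma \ref{le:key}(i),
\[
|\Phi^i_\xi(\xi,t)-\delta^0_i|\le\eta+DR=2\eta\qquad\text{whenever }|\xi-\xi_i|<R .
\]

\emph{Step 3. The state equation.} On the open cube $\{\max_i|\Xi^i-\xi_i|<R\}$, the coupled equations \eqref{eq:state} form a closed stochastic differential equation for $\Xi$. Apart from the terms $a^i$, its coefficients are bounded and Lipschitz, uniformly in $(t,\omega)$. The terms $a^i$ are locally Lipschitz. So there is a unique strong solution up to the exit time from the cube.

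Put $y_i=\Xi^i-\xi_i$ and $\Psi(y)=1/(R^2-y^2)$. We have $a^i\Psi'(y_i)=-2|a^i|^2$ and $|\Psi'|+|\Psi''|\le C\Psi^3$. Moreover $|a^i|^2=R^2\Psi(y_i)^4-\Psi(y_i)^3$. The drift of $\Psi(y_i)$ is therefore at most
\[
-2|a^i|^2+C\Psi(y_i)^3\le C'-|a^i|^2 .
\]
Let $T_j$ be the first time at which $\sum_i\Psi(y_i)\ge j$. It\^o's formula gives
\[
\bE\sum_i\Psi\big(y_i(t\wedge T_j)\big)+\bE\sum_i\int_0^{t\wedge T_j}|a^i|^2\,dt'\le\frac n{R^2}+nC't .
\]
Hence $\bP(T_j\le t)\to0$ as $j\to\infty$, and the solution never leaves the cube. By monotone convergence, $\bE\int_0^t|a^i|^2\,dt'<\infty$ for every $t$.

Define $k^i$ by \eqref{eq:k} and put $c^i_t=\sC^i(\Xi^i_t,t)$. These processes are continuous, and $a^i_0=k^i_0=0$. Lemma \ref{le:key}(ii) gives \eqref{eq:concave} and
\[
0<c^i_t\le\tfrac98\big(e^{h^i(\Xi^i_t)}+k^i_t\big)\le C(1+|a^i_t|).
\]
As $\pi^i$ is bounded, the strategies are admissible.

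\emph{Step 4. The utilities.} With $l^i=\log c^i_0$, the system \eqref{eq:C0} can be written as
\begin{equation}\label{eq:l}
l^i=\theta_i\av{l}+F_{v_i}\big(\xi_i-\theta_i\av{l}\big)-F_{u_i}(\xi_i).
\end{equation}
The right-hand side is $h^i(\xi_i)=\log\sC^i(\xi_i,0)$. So the constructed consumption starts at the given vector $c_0$. The strategies now define benchmarks $(L^i,\Gamma^i)$, whose environments and whose values $\Gamma^i_0$ are those used above.

Apply Proposition \ref{pr:profile} to each manager, with $U^i(1,0)=u_i(1)$ and $V^i(1,\cdot)\equiv v_i(1)$. Its part (ii) applies because $\Phi^i(\xi_i,0)=\log\hat x_i$, and because \eqref{eq:I} says that $\pi^i_t=\Pi(\delta^i_t;e^i_t)$. We obtain forward performance pairs with optimal strategies $(\pi^i,c^i)$. They start from $(u_i,v_i)$ by Lemma \ref{le:key}(iii). Different $\beta$ give different consumption rates. This proves (b).

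\emph{Step 5. Existence under \eqref{eq:sub}.} Consider the map that sends $l\in\bR^n$ to the difference of the two sides of \eqref{eq:l}. Its Jacobian is the matrix of Lemma \ref{le:lin} with $\alpha_i=\theta_i(1-F_{v_i}')$. By \eqref{eq:sub}, the inverse Jacobian is uniformly bounded. By Hadamard's global inverse function theorem, a $C^1$ map of $\bR^n$ with this property is a diffeomorphism. So \eqref{eq:C0} has exactly one solution.

Choose $\eta\in(0,d/2]$ with $\theta_i(\sup\delta_{u_i}+\eta-1)<n-1$ for all $i$, and now let
\[
\cK=\prod_{i=1}^n[d/2,\ \sup\delta_{u_i}+\eta].
\]
By Lemma \ref{le:lin}, $J_t$ is uniformly positive on $\cK$, which contains $\delta^0$. Choose $\cE,\tau,\Lambda$ as in Step 2. The vector $(\Phi^i_\xi(\Xi^i,t))_i$ lies in $\cK$ for every $\Xi\in\bR^n$. With $a\equiv0$, the state equation thus has bounded Lipschitz coefficients on $\bR^n$. It has a unique global solution, and
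\begin{equation}\label{eq:exp}
\bE\sup_{t\le T}e^{p|\Xi^i_t|}<\infty\qquad\text{for all }p,T>0 .
\end{equation}
Since $h^i$ is Lipschitz and $k^i$ is bounded, \eqref{eq:key} shows that the strategies are admissible. Step 4 applies without change.

\emph{Step 6. Uniqueness given the wealth utilities.} Let $U^i$ be the fields from Step 5, with transforms $F^i$. Take any regular equilibrium with these $U^i$ that satisfies the consistency equations, and let $Y^i=\log\widehat X^i$. Evaluate $F^i$ and its derivatives at the point $\xi$ where $F^i(\xi,t)=Y^i_t$, and put $\delta_i=F^i_\xi$. Then $\delta\in\cK$. By Proposition \ref{pr:best}, $\pi_t$ solves \eqref{eq:I} at $(t,\delta)$. By the same proposition and Lemma \ref{le:dual},
\[
c^i_t=\theta_i(1-\delta_i)\av{c_t}+\rho_i\delta_i-F^i_t+H(\delta_i,F^i_{\xi\xi};e^i_t).
\]
Lemma \ref{le:lin} applies to both systems. So $(\pi_t,c_t)$ is a function of $(Y_t,t,\omega)$ determined by the $U^i$. This function is adapted and $C^1$ in $Y$, and it and its derivative are jointly continuous in $(Y,t)$. Inserting it in \eqref{eq:Y} gives a stochastic differential equation for $Y$ whose coefficients are Lipschitz after stopping. Pathwise uniqueness determines $Y$, and hence $(\pi,c)$. Finally, $U^i_x(\cdot,t)$ maps onto $(0,\infty)$, so the consistency equation determines $\widetilde V^i$, and conjugacy determines $V^i$.
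\end{proof}

\section{Proof of Theorem \ref{th:MF}}\label{ap:MF}

\begin{proof}
\emph{Step 1. Initial consumption.} By Assumption \ref{as:MF}, $\xi_0$ is bounded. The right-hand side of \eqref{eq:z} has derivative $\bE[\theta(1-F_v'(\xi_0-\theta z))]\le1-d$ in $z$. So \eqref{eq:z} has exactly one solution.

\emph{Step 2. The state equation.} Let $\delta$ be a random variable with values in $[d/2,2D]$. The denominator $1-\overline{\theta(1-\delta)\sigma^2/\Sigma}$ is at least $d/2$. Hence \eqref{eq:piMF} defines a bounded $\pi$. Multiplying by $\sigma$ and averaging shows that the fraction of averages in \eqref{eq:piMF} equals $\overline{\sigma\pi}$. Thus $\pi=\Pi(\delta;e)$, with $e$ given by \eqref{eq:benchMF}. All these environments lie in one box $\cE$, and two inputs $\delta,\delta'$ satisfy
\[
|\pi-\pi'|+|e-e'|\le C\big(|\delta-\delta'|+\overline{|\delta-\delta'|}\big).
\]
Take $\tau$ and $\Lambda$ from Lemma \ref{le:key} with $\eta=d/2$, and define $e_0$ from $\delta_0=F_u'(\xi_0)$. Then $\Phi_\xi\in[d/2,2D]$ and $\Phi_{\xi\xi}$ is bounded. So the coefficients of the state equation are bounded, and their values at two states $\Xi,\Xi'$ differ by at most $C(|\Xi-\Xi'|+\overline{|\Xi-\Xi'|})$. Averaging is a contraction in $L^2$. Picard iteration and Gronwall's lemma therefore give a unique strong solution, and it satisfies \eqref{eq:exp}. By dominated convergence, $\pi$ and $e$ are continuous.

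\emph{Step 3. The benchmark.} Put $c_t=\sC(\Xi_t,t)$. By \eqref{eq:gamma} and \eqref{eq:key}, $|\log c_t|\le C_T(1+|\Xi_t|)$ for $t\le T$. Hence $\sup_{t\le T}(c_t+|\log c_t|)$ has moments of all orders. The strategy is admissible, and $\bar c$ and $\overline{\log c}$ are continuous by dominated convergence. By \eqref{eq:z}, $\overline{\log c_0}=z$, so $\Gamma_0$ has the value used in $\Phi$.

Integrating the equation for $\log X$ over $\Omega^1$ removes the $dW$ integral and gives
\[
d\,\overline{\log X_t}=\big(\overline{r+\mu\pi-\tfrac12\Sigma\pi^2}-\bar c\big)\,dt+\overline{\sigma\pi}\,dB_t .
\]
So $(L,\Gamma)$ is a benchmark with coefficients \eqref{eq:benchMF}. The drift above is bounded from above and the volatility is bounded, so $\exp\overline{\log X_t}$ is square integrable. The same holds for $\exp\overline{\log c_t}$, which is at most $\bar c_t$.

\emph{Step 4. The utilities.} Apply Proposition \ref{pr:profile} with $U(1,0)=u(1)$ and $V(1,\cdot)\equiv v(1)$. Lemma \ref{le:key} gives \eqref{eq:concave} and the initial conditions. Different $\beta$ give different equilibria.
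\end{proof}

\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}

\begin{proof}
Let $n\ge4D+1$. For risk tolerances in $[d/2,2D]$, Lemma \ref{le:lin} applies with $d'=d/2$ and $D'=2D$. Applied to $y^i=\sigma^i\pi^i$, it shows that the solutions of \eqref{eq:I} are bounded uniformly in $n$. We can therefore use $\eta=d/2$ and one box $\cE$, and hence one pair $(\tau,\Lambda)$, in all the games. Applied to \eqref{eq:l} through the mean value theorem, the lemma also bounds $l^{i,n}$ and $\log\Gamma^{i,n}_0$ uniformly in $n$.

Write $\Delta Y^i=Y^{i,n}-Y^{i,\infty}$, and let $\|\cdot\|$ be the $L^p$ norm, where we may assume $p\ge2$. By exchangeability, $\|\Delta Y^i\|$ does not depend on $i$. If $Y^{k,\infty}$ is a fixed bounded functional of $(\zeta^k,W^k,B)$, the Marcinkiewicz--Zygmund inequality, applied conditionally on $B$, gives
\begin{equation}\label{eq:lln}
\big\|\av{Y^\infty}-\overline Y\big\|\le Cn^{-1/2}.
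\end{equation}

\emph{Step 1. Initial data.} Since $F_u^{-1}$ is Lipschitz, \eqref{eq:lln} for $\log x_0$ gives $\|\Delta\Xi^i_0\|\le Cn^{-1/2}$. Subtract from \eqref{eq:l} its mean field version, in which $\av{l}$ is replaced by $z=\bE[l^{i,\infty}]$. The mean value theorem and \eqref{eq:lln} give
\[
\Delta l^i=\alpha_i\av{\Delta l}+f^i,\qquad\|f^i\|\le Cn^{-1/2},
\]
with $1-D\le\alpha_i\le1-d$. By Lemma \ref{le:lin}, $\|\Delta l^i\|+\|\Delta\log\Gamma^i_0\|\le Cn^{-1/2}$.

\emph{Step 2. Investments.} For $y^i=\sigma^i_t\pi^i_t$, subtracting the two investment equations gives
\[
\Delta y^i=\alpha_i\av{\Delta y}+f^i,\qquad
|f^i|\le C\Big(|\Delta\delta^i_t|+\big|\av{y^\infty}-\overline y\big|\Big),
\]
where $\alpha_i$ is the coefficient of the $n$-player game. Lemma \ref{le:lin} and \eqref{eq:lln} bound $\|\Delta y^i\|$. Returning to \eqref{eq:I} and \eqref{eq:benchN}, and using $s^{i,n}\le C/n$, we obtain
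\begin{equation}\label{eq:de}
\|\Delta\pi^i_t\|+\|\Delta e^i_t\|\le C\big(\|\Delta\delta^i_t\|+n^{-1/2}\big).
\end{equation}
As $\delta^i_0=F_{u_i}'(\Xi^i_0)$, this yields $\|\Delta e^i_0\|\le Cn^{-1/2}$.

\emph{Step 3. States.} By \eqref{eq:dD}, \eqref{eq:Phi} and \eqref{eq:gamma}, the functions $\Phi_\xi$, $\Phi_{\xi\xi}$, $q$ and $\log\gamma$ are Lipschitz in $(\xi,\log\Gamma_0,e_0)$, uniformly in $t$ and in the type. Hence $\|\Delta\delta^i_t\|\le C(\|\Delta\Xi^i_t\|+n^{-1/2})$. The martingale $N^{i,n}$, which has no mean field counterpart, has quadratic variation at most $Ct/n$. The Burkholder--Davis--Gundy inequality and \eqref{eq:de} give, for $t\le T$,
\[
\|\Delta\Xi^i_t\|^p\le Cn^{-p/2}+C\int_0^t\|\Delta\Xi^i_{t'}\|^p\,dt' .
\]
By Gronwall's lemma, $\|\Delta\Xi^i_t\|\le Cn^{-1/2}$. By \eqref{eq:de}, the same bound holds for $\Delta\pi^i_t$ and $\Delta e^i_t$.

\emph{Step 4. Consumption.} We have $c=\gamma+k+E$, with $E$ as in \eqref{eq:E}. The sum $k+E$ is Lipschitz in $(\Xi_t,\log\Gamma_0,e_0,e_t)$, so its difference is of order $n^{-1/2}$ in $L^p$. For the remaining term,
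\[
|\Delta\gamma^i|\le(\gamma^{i,n}+\gamma^{i,\infty})\,|\Delta\log\gamma^i| .
\]
The initial values, drifts and quadratic variation rates of $\Xi^{i,n}$ are bounded uniformly in $n$. So \eqref{eq:exp} holds uniformly in $n$, and the first factor is bounded in $L^{2p}$. The second is of order $n^{-1/2}$ in $L^{2p}$, by Steps 1--3 with $2p$ in place of $p$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
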